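# A Short Proof of the Trajectory Approximation Theorem for Discrete-Time Dynamic Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jin, Nikiforuk, and Gupta showed that a discrete-time dynamic recurrent neural network (DRNN) without thresholds can uniformly approximate the trajectories of a continuous nonlinear system over a finite time interval. This note derives their theorem directly from the Weierstrass polynomial approximation theorem by assigning one neuron to each monomial. The neuron of degree zero supplies all the thresholds, and the output is read by subtracting its state from those of neurons of degree one. The proof needs no approximation theorem for feedforward networks, no stability analysis, and no Lipschitz condition.

## I. INTRODUCTION

Feedforward neural networks approximate continuous static maps on compact sets. Identification and control call for a dynamic version of this property: one recurrent network should follow the trajectories of a given system for all admissible inputs and initial states.

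Early results of this kind are due to Sontag [12] and, for continuous-time Hopfield-type networks, to Funahashi and Nakamura [6]. Jin, Nikiforuk, and Gupta [8] treated discrete-time networks with prescribed self-feedback and no thresholds. Schäfer and Zimmermann [11] studied recurrent networks in state-space form. More recently, Bishop [1] gave finite-horizon and time-uniform results for deep rectifier networks, and Williams et al. [13] considered networks in which only the thresholds are learned.

The usual proof starts from the universal approximation theorem for feedforward networks of Cybenko [3], Funahashi [5], and Hornik, Stinchcombe, and White [7]. The network so obtained has arbitrary weights and thresholds and must be converted to the required recurrent form. In [8], the conversion uses an auxiliary network to generate the thresholds, a stability analysis of that network, an additional error estimate, and a three-block state augmentation. One value of the self-feedback is handled separately.

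The aim of this note is to avoid both the feedforward theorem and this conversion. The neurons are indexed by monomials and share one offset. With this choice, the approximation step takes one elementary limit and the embedding takes one exact identity. The only approximation result assumed is the Weierstrass theorem.

Several ingredients are borrowed. Using the arguments of the hidden units as states is the idea of [6] and [8]. Replacing thresholds by a constant unit is a familiar device, and the weight that holds such a unit at equilibrium is that of [8, Lemma 3]. The density of sums of exponentials is classical; see [2] and [4]. The approximation of an exponential by a shifted hyperbolic tangent appears, for example, in Opschoor, Schwab, and Xenophontos [9, Sec. 7.1]. The final induction is the standard one, with uniform continuity in place of a Lipschitz bound. The contribution here is the choice of neurons that lets a single network perform the approximation, generate its thresholds, and provide the output.

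Section II describes the model. Section III constructs the network. Section IV proves the approximation theorem and its consequences, and Section V concludes.

## II. THE NETWORK MODEL

A DRNN with $N$ neurons is a system

$$
x(k+1)=-\alpha x(k)+A\,\sigma\big(x(k)+Bu(k)\big),\qquad y(k)=Cx(k), \tag{1}
$$

with state $x\in\mathbb R^N$, input $u\in\mathbb R^m$, output $y\in\mathbb R^n$, and constant matrices $A,B,C$. As in [8], $\sigma=\tanh$ acts componentwise and $\alpha$ is prescribed. There $|\alpha|\le1$; here $\alpha$ may be any real number. The case $m=0$, with no input, is allowed. All norms are Euclidean.

The input acts inside $\sigma$, as it does in the proof of [8, Theorem 1]. The theorem would be false if the model were read with $A\sigma(x)+Bu$ instead. For a fixed initial state, $y(1)$ would then be affine in $u(0)$, so it could not approximate $z(1)=u(0)^2$ on $[-1,1]$.

## III. CONSTRUCTING THE DRNN AND EMBEDDING THE DYNAMICS

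The construction has two parameters, an integer $d\ge1$ and a number $\theta<0$. Take one neuron for each monomial of degree at most $d$ in $n+m$ variables. That is, index the neurons by the pairs $(p,q)\in\mathbb Z_{\ge0}^n\times\mathbb Z_{\ge0}^m$ whose entries sum to at most $d$.

Let $W$ and $B$ be the matrices whose rows with index $(p,q)$ are $p^T$ and $q^T$, respectively. With $\mathbf 1$ the column of $N$ ones, put

$$
E(z)=Wz+\theta\mathbf 1,\qquad \phi(z,u)=\sigma\big(E(z)+Bu\big).
$$

Thus $\phi_{p,q}(z,u)=\tanh(p^Tz+q^Tu+\theta)$. Define the matrix $C$ and a row vector $\lambda$ by

$$
(Cx)_i=x_{e_i,0}-x_{0,0},\qquad \lambda x=\frac{x_{0,0}}{\tanh\theta},
$$

where $e_1,\dots,e_n$ are the unit vectors of $\mathbb R^n$. Then, for all $z$ and $u$,

$$
CE(z)=z,\qquad \lambda\phi(z,u)=1. \tag{2}
$$

The Weierstrass theorem is used in this form: *every continuous real function on a compact subset of $\mathbb R^r$ is a uniform limit of polynomials* (a case of [10, Theorem 7.32]).

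**Lemma 1:** Let $K\subset\mathbb R^n\times\mathbb R^m$ be compact, let $h:K\to\mathbb R^n$ be continuous, and let $\delta>0$. Then there exist $d\geq 1$, $\theta<0$, and $V\in\mathbb R^{n\times N}$ such that $\|h-V\phi\|<\delta$ on $K$.

**Proof:** Regard $h$ as a continuous function of the variables $e^{2z_1},\dots,e^{2z_n},e^{2u_1},\dots,e^{2u_m}$, which range over a compact set. The Weierstrass theorem gives $d\ge1$ and vectors $c_{p,q}\in\mathbb R^n$ with

$$
\max_K\Big\|h(z,u)-\sum_{p,q}c_{p,q}\,e^{2(p^Tz+q^Tu)}\Big\|<\delta. \tag{3}
$$

Uniformly for bounded $t$,

$$
\frac{1+\tanh(t+\theta)}{2e^{2\theta}}=\frac{e^{2t}}{1+e^{2(t+\theta)}}\longrightarrow e^{2t}\qquad\text{as }\theta\to-\infty .
$$

For sufficiently negative $\theta$, therefore, (3) still holds when its finite sum is replaced by $\sum c_{p,q}(1+\phi_{p,q})/(2e^{2\theta})$. Since $1=\lambda\phi$, this sum has the form $V\phi$. $\square$

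**Lemma 2:** Given $V\in\mathbb R^{n\times N}$, put

$$
g(z,u)=-\alpha z+V\phi(z,u),\qquad A=WV+(1+\alpha)\theta\,\mathbf 1\lambda. \tag{4}
$$

If the DRNN (1) starts at $x(0)=E(z_0)$, then for every input its output satisfies

$$
y(0)=z_0,\qquad y(k+1)=g\big(y(k),u(k)\big).
$$

**Proof:** By (2), the state $E(z)$ has output $z$, and its successor under the input $u$ is

$$
-\alpha(Wz+\theta\mathbf 1)+WV\phi(z,u)+(1+\alpha)\theta\mathbf 1
=Wg(z,u)+\theta\mathbf 1=E\big(g(z,u)\big).
$$

The claim follows by induction on $k$. $\square$

## IV. UNIFORM APPROXIMATION OF TRAJECTORIES

The following is the main theorem of [8]. One network serves all inputs and all initial states. The open set $Z$ of initial states in the original statement is not needed.

**Theorem 1:** Let $S\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be open, let $D_x\subset S$ and $D_u\subset U$ be compact, and let $f:S\times U\to\mathbb R^n$ be continuous. Fix $\alpha\in\mathbb R$, $\epsilon>0$, and an integer $I\ge1$. Then there exist a DRNN (1) and an affine map $E:\mathbb R^n\to\mathbb R^N$ with the following property. Whenever

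$$
z(k+1)=f\big(z(k),u(k)\big) \tag{5}
$$

with $z(k)\in D_x$ and $u(k)\in D_u$ for $0\le k<I$, the DRNN with the same input and with $x(0)=E(z(0))$ satisfies

$$
\max_{0\le k\le I}\|z(k)-y(k)\|<\epsilon. \tag{6}
$$

**Proof:** Decrease $\epsilon$, if necessary, so that the compact set $D=\{z:\operatorname{dist}(z,D_x)\le\epsilon\}$ lies in $S$. Then $f$ is uniformly continuous on $K=D\times D_u$. Put $\delta_I=\epsilon$. For $k=I-1,\dots,0$ in turn, choose $0<\delta_k\le\delta_{k+1}/2$ so that, for $z,z'\in D$ and $u\in D_u$,

$$
\|z-z'\|<\delta_k\quad\Longrightarrow\quad\|f(z,u)-f(z',u)\|<\delta_{k+1}/2 .
$$

Apply Lemma 1 to $h(z,u)=f(z,u)+\alpha z$ with $\delta=\delta_0$, and take the DRNN of Lemma 2. Then $\|f-g\|<\delta_0$ on $K$.

It suffices to show that $\|z(k)-y(k)\|<\delta_k$ for $0\le k\le I$. At $k=0$ the error is zero. If the bound holds for some $k<I$, then $y(k)\in D$, and so

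$$
\begin{aligned}
\|z(k+1)-y(k+1)\|
&\le\|f(z(k),u(k))-f(y(k),u(k))\|+\|(f-g)(y(k),u(k))\|\\
&<\delta_{k+1}/2+\delta_0\le\delta_{k+1}. \qquad\square
\end{aligned}
$$

The proof in [8] uses a Lipschitz constant for $f$, which continuity does not provide, as $f(z,u)=\sqrt{|z|}$ shows. The argument above covers every continuous $f$. As in [8], it is also enough to confine only the initial state to a compact set.

**Theorem 2:** In the setting of Theorem 1, suppose that every solution of (5) with $z(0)\in D_x$ and inputs in $D_u$ lies in $S$ for $0\le k<I$. Then one DRNN, with $x(0)$ affine in $z(0)$, satisfies (6) for all these solutions.

**Proof:** Put $R_0=D_x$ and $R_{k+1}=f(R_k\times D_u)$. The sets $R_0,\dots,R_{I-1}$ lie in $S$ by hypothesis and are compact by induction. Apply Theorem 1 with their union in place of $D_x$. $\square$

It is further observed in [8] that the output can be taken to be the first $n$ neural states. To obtain this form, place $n$ more neurons $\xi$ before $x$, with

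$$
\xi(k+1)=-\alpha\xi(k)+CA\,\sigma\big(x(k)+Bu(k)\big),\qquad \xi(0)=Cx(0).
$$

Then $\xi(k)=Cx(k)=y(k)$ for all $k$. The enlarged system has the form (1), with state and input weights $\begin{bmatrix}0&CA\\0&A\end{bmatrix}$ and $\begin{bmatrix}0\\B\end{bmatrix}$.

The two corollaries of [8] follow by the clock variable used there.

**Corollary 1:** Let $S\subset\mathbb R^n$ be open, $D_x\subset S$ compact, and $f:S\times\mathbb R\to\mathbb R^n$ continuous. Suppose that the solutions of $z(k+1)=f(z(k),k)$ with $z(0)\in D_x$ lie in $S$ for $0\le k<I$. Then, for every $\epsilon>0$, some DRNN without input, with $x(0)$ affine in $z(0)$, satisfies (6) for all these solutions.

**Proof:** Apply Theorem 2 with $m=0$ to the map $(z,t)\mapsto(f(z,t),t+1)$ and the initial set $D_x\times\{0\}$. Delete the last row of $C$. $\square$

**Corollary 2:** Let $\gamma:\mathbb R\to\mathbb R^n$ be continuous. For every $\epsilon>0$ and integer $I\ge1$, some DRNN without input and some initial state give $\|\gamma(k)-y(k)\|<\epsilon$ for $0\le k\le I$.

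**Proof:** Take $S=\mathbb R^n$, $D_x=\{\gamma(0)\}$, and $f(z,t)=\gamma(t+1)$ in Corollary 1. $\square$

## V. CONCLUSION

The theorem of Jin, Nikiforuk, and Gupta follows from polynomial approximation, one limit for $\tanh$, one matrix identity, and uniform continuity. The embedding is exact for every $\alpha$, whereas [8] states exactness only for $\alpha=-1$.

The network of Theorem 1 is explicit once the polynomial in (3) and the offset $\theta$ are chosen. It has $\binom{n+m+d}{d}$ neurons, $B$ and $C$ are integer matrices depending only on $n$, $m$, and $d$, and $A$ has rank at most $n+1$. Both $d$ and the entries of $A$ may be large, so no claim of numerical efficiency is made.

## REFERENCES

[1] A. N. Bishop, "Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks," arXiv:2211.08018, 2022.

[2] N. E. Cotter, "The Stone–Weierstrass theorem and its application to neural networks," *IEEE Trans. Neural Networks*, vol. 1, pp. 290–295, 1990.

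[3] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, vol. 2, pp. 303–314, 1989.

[4] P. Diaconis and M. Shahshahani, "On nonlinear functions of linear combinations," *SIAM J. Sci. Statist. Comput.*, vol. 5, pp. 175–191, 1984.

[5] K. Funahashi, "On the approximate realization of continuous mappings by neural networks," *Neural Networks*, vol. 2, pp. 183–192, 1989.

[6] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks*, vol. 6, pp. 801–806, 1993.

[7] K. Hornik, M. Stinchcombe, and H. White, "Multilayer feedforward networks are universal approximators," *Neural Networks*, vol. 2, pp. 359–366, 1989.

[8] L. Jin, P. N. Nikiforuk, and M. M. Gupta, "Approximation of discrete-time state-space trajectories using dynamic recurrent neural networks," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 1266–1270, 1995.

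[9] J. A. A. Opschoor, C. Schwab, and C. Xenophontos, "Neural networks for singular perturbations," arXiv:2401.06656, 2024.

[10] W. Rudin, *Principles of Mathematical Analysis*, 3rd ed. New York: McGraw-Hill, 1976.

[11] A. M. Schäfer and H.-G. Zimmermann, "Recurrent neural networks are universal approximators," *Int. J. Neural Systems*, vol. 17, pp. 253–263, 2007.

[12] E. D. Sontag, "Neural nets as systems models and controllers," in *Proc. Seventh Yale Workshop on Adaptive and Learning Systems*, 1992, pp. 73–79.

[13] E. Williams, A. Payeur, A. H.-W. Ryoo, T. Jiralerspong, M. G. Perich, L. Mazzucato, and G. Lajoie, "Expressivity of neural networks with random weights and learned biases," arXiv:2407.00957, 2024.
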